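# Exact Convergence Rates in Boosting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mukherjee, Rudin and Schapire (2011) proved that AdaBoost comes within $\varepsilon$ of the exponential loss of any linear separator of $\ell_1$ norm $B$ in $O(B^6/\varepsilon^5)$ rounds, and conjectured that $O(B^2/\varepsilon)$ rounds suffice. In this paper, we disprove the conjecture and determine the rate: the worst case is $\Theta(B^2/\varepsilon^5)$ rounds. With shrinkage $\eta\in(0,1]$, the exponent 5 becomes exactly $(6-\eta)/(2-\eta)$. Given a starting point at distance $B$ from the reference, the lower bound extends to smooth, decreasing, strictly convex surrogates, including the logistic loss and Matsushita's loss. The exponent is larger than what is possible for the square loss, and the difference comes from the asymmetry of Bregman divergences.

## 1 Introduction

This paper asks how many rounds greedy boosting needs to minimize its surrogate risk when nothing is assumed about the data. The algorithms concerned include AdaBoost [6], its variants with shrinkage [7], and their counterparts for other convex surrogates.

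We start from the work of Nock and Nielsen [14], who describe AdaBoost and its relatives as one algorithm, ULS, performing a geodesic walk in the Bregman geometry of its loss. They take up a question left by [1,12]: how fast can a surrogate be minimized? Their rate needs the weak learning assumption, and no uniform positive edge can persist when the data are not separable.

For general data, convergence was proved in [4], and two kinds of rates followed. The first kind gives $C/\varepsilon$ rounds, with a constant $C$ that depends on the sample and may be huge [11,18]. The second kind depends only on $\varepsilon$ and on the $\ell_1$ norm $B$ of a reference classifier. This is the kind used in consistency proofs [2], and the early bounds were exponential [3]. Schapire asked for a polynomial bound [15]. Mukherjee, Rudin and Schapire obtained $13B^6/\varepsilon^5$, with lower bounds of order $B$ and $1/\varepsilon$, and conjectured that the truth is $O(B^2/\varepsilon)$ [11]. That rate is known for modified algorithms, which rescale the current classifier [11] or refit all its coefficients [16].

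We show that the rate of AdaBoost itself is $\Theta(B^2/\varepsilon^5)$, for all $B$ above a constant and all $\varepsilon$ below a constant. The conjectured dependence on $B$ is thus right, but the exponent 5 cannot be improved. The lower bound uses $\pm1$ features and a weak learner that always returns the unique best feature. We also obtain the exact exponent for every amount of shrinkage; it is always larger than 3.

The result has a geometric side. For the square loss, greedy boosting is matching pursuit. Its exponent, with the minimizer as reference, is at most 3 [5], and the exact value is about 2.7 [8,17]. So the exponent 5 cannot come from a quadratic model of the risk. We obtain it from examples with very large margins, on which the two directions of the Bregman divergence have different orders of magnitude.

The same construction works for a large class of surrogates, with two restrictions. Except for the exponential loss, the algorithm is started from a nonzero classifier. Also, for the logistic loss and Matsushita's loss, our matching upper bound concerns gradient steps and not exact line search.

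Our upper bound refines the argument of [11], which is of the same type as that of [5]. Prescribing a trajectory and then building features that force it is the method used for matching pursuit in [8,9]. The coupling between consecutive features is reminiscent of Nesterov's tridiagonal quadratic [13], and our rounding is systematic sampling [10].

Section 2 gives the setting and Section 3 the upper bounds. Section 4 builds a slow walk. Section 5 derives the lower bounds from it.

## 2 Learning Settings

### 2.1 Samples and Surrogates

A *sample* is a finite set of examples $(\boldsymbol o,y^*)$, with $y^*\in\{-1,+1\}$, carrying positive masses that sum to one. We write $\mathbf E$ for the average over the sample. Rational masses amount to uniform masses on repeated examples.

There are finitely many *features* $h_s$, with values in $\{-1,+1\}$. They matter only through $m_s\doteq y^*h_s(\boldsymbol o)$, so any finite family of $\pm1$ random variables defines a sample. A linear separator with leveraging coefficients $\boldsymbol\alpha$ has *margin* $Z\doteq\sum_s\alpha_sm_s$. Its surrogate risk, and the *edge* of feature $s$, are

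$$L(\boldsymbol\alpha)\doteq\mathbf E\,\psi(Z),\qquad G(s)\doteq\mathbf E[-\psi'(Z)m_s]=-\partial L/\partial\alpha_s .$$

**Definition 1.** *A loss $\psi:\mathbb R\to\mathbb R_+$ is regular iff it is of class $C^3$, $\psi'<0<\psi''$, and $\psi''$ is bounded on $\mathbb R_+$.*

The exponential loss $e^{-x}$, the logistic loss $\ln(1+e^{-x})$ and Matsushita's loss $-x+\sqrt{1+x^2}$ are regular. The last two also satisfy $\psi''\le\psi''(0)$.

### 2.2 Our Boosting Setting

> **Algorithm 1:** Greedy boosting
>
> **Input:** sample, regular loss $\psi$, shrinkage $\eta\in(0,1]$, starting vector $\boldsymbol\alpha_0$;
>
> **for** $t=1,2,\dots$ **do**
>
> 1. pick $s$ maximizing $|G(s)|$ at $\boldsymbol\alpha_{t-1}$;
> 2. let $\boldsymbol\alpha_t\leftarrow\boldsymbol\alpha_{t-1}+\eta x\,\boldsymbol e_s$, where
>    - $x=\arg\min_{x'}L(\boldsymbol\alpha_{t-1}+x'\boldsymbol e_s)$ (*exact rule*), or
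>    - $x=G(s)/\psi''(0)$ (*gradient rule*).

With the exact rule and $\eta=1$, this is ULS with one greedily chosen feature per round. If in addition $\psi(x)=e^{-x}$ and $\boldsymbol\alpha_0=\boldsymbol 0$, it is AdaBoost. The exact rule has no finite solution only when $m_s$ is constant. The risk then goes to its infimum, and we regard the run as finished.

Throughout, we let

$$\beta\doteq1-\frac\eta2\in\left[\tfrac12,1\right),\qquad \nu\doteq1+\frac2\beta=\frac{6-\eta}{2-\eta}. \tag{1}$$

## 3 Progress Along the Walk

### 3.1 Upper Bounds

**Lemma 1.** *Let $a_0,\dots,a_J>0$, $\gamma>0$, $b_0=B>0$ and $b_t=b_{t-1}+x_t$. Suppose that, for $t=1,\dots,J$,*

$$g_t\ge a_{t-1}/b_{t-1},\qquad x_t\ge\gamma g_t,\qquad a_{t-1}-a_t\ge\beta g_tx_t. \tag{2}$$

*Then $J\le B^2a_0^{\nu-1}/(2\gamma a_J^{\nu})$.*

**Proof:** Bernoulli's inequality gives
$$a_t\le a_{t-1}(1-\beta x_t/b_{t-1})\le a_{t-1}(b_{t-1}/b_t)^\beta .$$
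Hence $b_t\le B(a_0/a_t)^{1/\beta}$, and so $g_t^2\ge a_{t-1}^{\nu+1}/(B^2a_0^{\nu-1})$. By convexity of $a\mapsto a^{-\nu}$,

$$a_t^{-\nu}-a_{t-1}^{-\nu}\ge\nu a_{t-1}^{-\nu-1}\beta\gamma g_t^2\ge\frac{\nu\beta\gamma}{B^2a_0^{\nu-1}} .$$

We sum over $t$ and use $\nu\beta>2$. □

**Theorem 1.** *Let $\|\boldsymbol\alpha_\star-\boldsymbol\alpha_0\|_1\le B$. Then $L(\boldsymbol\alpha_J)\le L(\boldsymbol\alpha_\star)+\varepsilon$ in each of the following cases:*

*(i) $\psi(x)=e^{-x}$, the rule is exact, $\boldsymbol\alpha_0=\boldsymbol 0$, and $J\ge4^\nu B^2/(\eta\varepsilon^\nu)$;*

*(ii) $\psi''\le\psi''(0)$, the gradient rule is used, and $J\ge\psi''(0)B^2\Delta^{\nu-1}/(\eta\varepsilon^\nu)$, where $\Delta\doteq L(\boldsymbol\alpha_0)-L(\boldsymbol\alpha_\star)>0$.*

**Proof:** Suppose $L(\boldsymbol\alpha_J)>L(\boldsymbol\alpha_\star)+\varepsilon$. Let $x_t$ be the absolute value of step $t$, so that $\|\boldsymbol\alpha_t-\boldsymbol\alpha_\star\|_1\le b_t$.

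For (ii), let $a_t=L(\boldsymbol\alpha_t)-L(\boldsymbol\alpha_\star)$, let $g_t$ be the largest absolute edge at round $t$, and let $\gamma=\eta/\psi''(0)$. Convexity of $L$ gives the first inequality in (2), and the second is an equality. The risk decreases by at least $g_tx_t-\psi''(0)x_t^2/2=\beta g_tx_t$. Lemma 1 contradicts the choice of $J$.

For (i), let $L_\circ=L(\boldsymbol\alpha_\star)+\varepsilon/2<1$ and $a_t=\ln(L(\boldsymbol\alpha_t)/L_\circ)$. Let $g_t=\tanh\rho$ be the largest absolute edge divided by $L(\boldsymbol\alpha_{t-1})$. Convexity of $\ln L$ gives the first inequality in (2). The step is $x_t=\eta\rho\ge\eta g_t$. By concavity of $\tanh$ on $\mathbb R_+$,

$$a_{t-1}-a_t=\ln\frac{\cosh\rho}{\cosh((1-\eta)\rho)}\ge\int_{(1-\eta)\rho}^{\rho}\frac{x}{\rho}\tanh\rho\,\mathrm dx=\beta g_tx_t .$$

Finally, $a_0\le1/L_\circ$ and $a_J\ge\ln(1+\varepsilon/(2L_\circ))\ge\varepsilon/(4L_\circ)$. Lemma 1 gives $J\le4^\nu B^2/(2\eta\varepsilon^\nu)$, a contradiction. □

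### 3.2 The Role of Asymmetry

Suppose that $\boldsymbol\alpha_\star$ minimizes $L$, with margin $Z_\star$. Let
$$D(Z\|Z')\doteq\mathbf E[\psi(Z)-\psi(Z')-(Z-Z')\psi'(Z')].$$
Then

$$L(\boldsymbol\alpha)-L(\boldsymbol\alpha_\star)=D(Z\|Z_\star),\qquad\sum_s(\alpha_{\star,s}-\alpha_s)G(s)=D(Z\|Z_\star)+D(Z_\star\|Z).$$

The first inequality in (2) discards $D(Z_\star\|Z)$. For the square loss the two divergences are equal, and keeping both turns the exponent 5 into 3.

This tells us what a slow walk must look like. The reverse divergence must be negligible. Moreover, almost every past step must now look like a mistake: its feature must have a negative edge, almost as large as the edge of the feature being picked.

## 4 A Slow Geodesic Walk

Fix a regular loss, a shrinkage $\eta$ and one of the two rules. Rescaling the argument and the values of $\psi$ only rescales the run, so we assume $\psi'(0)=-1$ and $\psi''(0)=1$. The weight function $\omega(x)\doteq-\psi'(-x)$ is positive and increasing. It satisfies

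$$\omega(-x)\le\psi(0)/x\ \ (x>0),\qquad\omega'=O(1)\text{ on }(-\infty,1],\qquad\omega(x),\ \omega'(x)=1+O(|x|)\ \ (|x|\le1). \tag{3}$$

Hidden constants depend only on $\psi$. The construction has three parameters: a constant $c>0$, small enough in terms of $\psi$ and $\eta$, and integers $Q\ge K\ge1/c$.

We shall define steps $\tau_1\ge\dots\ge\tau_T>0$ and $\pm1$ variables $m_1,\dots,m_T$. Let

$$X_t\doteq\sum_{s>t}\tau_sm_s,\qquad G_t(s)\doteq\mathbf E[\omega(X_t)m_s].$$

Our goal is that, starting from margin $-X_0$, round $t$ picks feature $t$ and takes step $\tau_t$. The margin after round $t$ is then $-X_t$, and the edges are the $G_t(s)$.

Informally, the excess risk is stored in small groups of examples with very large margins, which we call reservoirs. Each feature drains one reservoir and slowly fills all the later ones. Once its reservoir is empty, only its cost remains visible in its edge.

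### 4.1 Steps and Reservoirs

Let $q\doteq4(1+\beta)\in[6,8)$ and, for $k\ge K$,

$$\rho_k\doteq cK^{4\beta}k^{-q}\left(1+\frac Kk\right),\qquad u_k\doteq\frac{cK}{k}.$$

Both sequences decrease, and

$$\frac1k\le u_k\le c,\qquad\rho_{k+1}=\rho_k\big(1-O(1/k)\big),\qquad c\left(\frac Kk\right)^{4\beta}\le k^4\rho_k\le2c\left(\frac Kk\right)^{4\beta}. \tag{4}$$

The steps are arranged in consecutive *blocks* $k=K,\dots,Q+1$. Block $k$ has $\lceil((k+1)^4-k^4)/(\eta\rho_k)\rceil$ steps, each of size $\tau_s=\eta\rho_k$. Its total length is $A_k=4k^3(1+O(1/k))$. Let $b(t)\doteq K^4+\sum_{s\le t}\tau_s$, and let $b_k$ be the value of $b$ at the start of block $k$. Then $k^4\le b_k\le k^4+1$.

Block $Q+1$ is auxiliary: its variables are not offered to the algorithm as features. For $j\le Q$, we say that $t$ is a *time of block $j$* if step $t$ or step $t+1$ lies in block $j$.

The examples are divided into groups. For $k=K,\dots,Q$, there is a *reservoir* of mass $p_k$ and a *counterweight* of mass $\pi_k$, where

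$$p_k\doteq(1+\beta)\rho_k,\qquad\pi_k\doteq\frac{K}{4k^2},\qquad\lambda_k\doteq\frac{p_k}{\pi_k}\le1 .$$

These masses sum to less than one, and a last group takes the remaining mass. Terms referring to groups outside $K,\dots,Q$ are omitted below.

Each step $s$ of blocks $K,\dots,Q$ has a *rate* $r_s\in[0,1]$. The rates are arbitrary until Subsection 4.4. Define

$$Y_k\doteq\sum_{s\in\text{block }k}\tau_sr_s+\frac{A_{k+1}}k,\qquad f_k\doteq\frac{Y_k}{b_k},\qquad F_j\doteq\sum_{k\ge j}p_kf_k,$$

$$\mu_k(s)\doteq\begin{cases}f_k&\text{if $s$ precedes block }k,\\-r_s&\text{if $s$ is in block }k,\\-1/k&\text{if $s$ is in block }k+1,\\0&\text{otherwise.}\end{cases}$$

The mean of $m_s$ will be $\mu_k(s)$ on reservoir $k$, $-\lambda_k\mu_k(s)$ on counterweight $k$, and zero on the last group. In particular, $\mathbf E\,m_s=0$. The *level* of reservoir $k$ is
$$\ell_k(t)\doteq-\sum_{s>t}\tau_s\mu_k(s).$$

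**Lemma 2.** *For any choice of rates:*

*(a) $k^{-2}\le f_k\le(4/k)(1+O(1/k))$, $\ 0\le\ell_k(t)\le Y_k$, and $\lambda_kY_k=O(u_k)$;*

*(b) $F_j\le\rho_j\big(1-K/(18j)+O(1/j)\big)$;*

*(c) $\sum_{k\ge j}p_k|\mu_k(s)|=O(\rho_j)$ for all $s$ and $j$;*

*(d) if $t$ is a time of block $j$, then $\mu_k(s)=0$ for $k\le j-2$ and $s>t$, while $\ell_k(t)\ge j$ for $j\le k\le j^{3/2}$.*

**Proof:** We have $4k^2\le Y_k\le4k^3(1+O(1/k))$, which gives the bounds on $f_k$. Up to the start of block $k$,
$$\ell_k(t)=Y_k-f_k(b_k-b(t))=f_kb(t).$$
Afterwards the level decreases from $Y_k$ to zero. Also, $\lambda_kY_k=O(k^5\rho_k/K)=O(u_k)$, by (4) and $4\beta\ge2$. This proves (a).

Since $p_kf_k\le(1+O(1/k))\,q\rho_k/k$, comparison with an integral gives

$$F_j\le\big(1+O(1/j)\big)\,cK^{4\beta}j^{-q}\left(1+\frac{q}{q+1}\cdot\frac Kj\right).$$

This yields (b), because $(q+1)(1+K/j)\le18$. The sum in (c) is at most $F_j+2p_j$.

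The first part of (d) holds by definition. For the second, $\ell_j(t)\ge A_{j+1}/j\ge4j^2$, and $\ell_k(t)=f_kb(t)\ge j^4/k^2$ for $k>j$. □

### 4.2 The Features

Consider one group, and let $\mu(s)\in[-1,1]$ be its prescribed means. Put $S_t\doteq\sum_{s>t}\mu(s)$. Draw $U$ uniformly in $[0,1)$ and let

$$d_s\doteq\lfloor U+S_{s-1}\rfloor-\lfloor U+S_s\rfloor\in\{-1,0,1\}.$$

Within the group, $d_s$ has mean $\mu(s)$ and $|d_s|$ has mean $|\mu(s)|$. If $d_s\ne0$, we set $m_s=d_s$. Otherwise, we call step $s$ *idle*.

List the idle steps backwards as $i_1>i_2>\cdots$. According to a fair coin, pair them either as $(i_1,i_2),(i_3,i_4),\dots$ or as $(i_2,i_3),(i_4,i_5),\dots$. Each pair receives values $(\xi,-\xi)$, and each unpaired step receives a value $\xi$, with a fresh uniform sign $\xi$ each time.

This defines $\pm1$ variables with the prescribed means. Because the construction runs backwards, the law of $(m_s)_{s\ge t}$ depends only on $(\mu(s))_{s\ge t}$.

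Let $\bar X_t$ be the mean of $X_t$ within each group. It equals $-\ell_k(t)$ on reservoir $k$, $\lambda_k\ell_k(t)$ on counterweight $k$, and zero on the last group.

**Lemma 3.** *On every example, $|X_t-\bar X_t|\le5\tau_{t+1}$.*

**Proof:** Let $e_s=\lfloor U+S_s\rfloor-S_s$. Then $|e_s|\le1$, $e_T=0$ and $d_s-\mu(s)=e_{s-1}-e_s$. Since $\tau$ is nonincreasing, summation by parts gives $|\sum_{s>t}\tau_s(d_s-\mu(s))|\le2\tau_{t+1}$.

The pairs lying entirely after $t$ occupy disjoint intervals, so they contribute at most $\tau_{t+1}$ in total. At most two other idle steps lie after $t$. □

We shall use the following consequence of Lemmas 2 and 3. At a time $t$ of block $j$,

$$X_t\le O(u_j)\text{ everywhere},\qquad|X_t|=O(u_j)\text{ outside a set of mass }O(u_j). \tag{5}$$

The exceptional set consists of the reservoirs $k\ge j-1$, whose total mass is $O(j\rho_j)$.

### 4.3 Edges

**Lemma 4.** *Let $t$ be a time of block $j$, and let $\delta_t\doteq1-\omega(-\ell_{j-1}(t))\in[0,1]$. For any choice of rates, and any $s$ in blocks $K,\dots,Q$,*

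$$G_t(s)=-\sum_{k\ge j}p_k\mu_k(s)-\delta_tp_{j-1}\mu_{j-1}(s)+\frac{\eta\rho_j}2\big(1_{s=t+1}-1_{s=t}\big)+O(u_j\rho_j). \tag{6}$$

**Proof:** We write $m_s=d_s+m_s1_{d_s=0}$ and treat the two parts separately.

*The part $\mathbf E[\omega(X_t)d_s]$.* If $k\le j-2$, all steps after $t$ are idle on reservoir $k$ and on counterweight $k$. So $X_t$ has the same law on both groups, and is independent of $d_s$ on each. Their contributions cancel exactly, since $p_k=\pi_k\lambda_k$.

If $k\ge j-1$, Lemma 3 and (3) give $\omega(X_t)=\omega(\bar X_t)+O(\rho_j)$. By Lemma 2(a), the two groups together contribute

$$p_k\mu_k(s)\big(\omega(-\ell_k(t))-\omega(\lambda_k\ell_k(t))+O(\rho_j)\big)=-p_k\mu_k(s)\big(1-\omega(-\ell_k(t))+O(u_j)\big).$$

For $j\le k\le j^{3/2}$, we have $\omega(-\ell_k(t))=O(1/j)$ by Lemma 2(d) and (3). By Lemma 2(c) and $q\ge6$, the sum of $p_k|\mu_k(s)|$ over $k>j^{3/2}$ is $O(\rho_j/j^3)$. Summing over $k$ with Lemma 2(c), we get the first two terms of (6), up to $O(u_j\rho_j)$.

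*The idle part.* Put $\bar\tau_s\doteq\tau_s1_{s>t}$ and $\bar\tau_0\doteq0$. Suppose $s$ is idle, and let $s'$ be its partner, with $s'=0$ if there is none. Condition on everything except the sign attached to $s$. Then $X_t=X'+\theta m_s$, where $X'$ is fixed and $\theta=\bar\tau_s-\bar\tau_{s'}$.

The conditional mean of $\omega(X_t)m_s$ is $\theta\omega'(\zeta)$, for some $\zeta$ between the two possible values of $X_t$. Since $|\theta|\le\rho_j$, (3) and (5) show that the idle part equals
$$\mathbf E[\theta1_{d_s=0}]+O(u_j\rho_j).$$

By Lemma 2(c), any given step of index at least $t-1$ is idle except with probability $O(\rho_j)$. If $s<t$, then $\theta\neq0$ requires $s'>t$, so step $t$ is not idle. The expectation is then $O(\rho_j^2)$.

If $s\ge t$, then $s$ and its neighbours are all idle except with probability $O(\rho_j)$. When they are, $s'$ is equally likely to be $s-1$ or $s+1$. Hence

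$$\mathbf E[\theta1_{d_s=0}]=\bar\tau_s-\tfrac12(\bar\tau_{s-1}+\bar\tau_{s+1})+O(\rho_j^2).$$

By (4), up to $O(\rho_j/j)$, this is $-\eta\rho_j/2$ for $s=t$, $\eta\rho_j/2$ for $s=t+1$, and zero for $s>t+1$. □

### 4.4 Leveraging Coefficients

For a step $t$ in block $j\le Q$, let $\sigma_t\doteq p_jr_t-F_{j+1}$.

**Lemma 5.** *The rates can be chosen so that, for every step $t$ in a block $j\le Q$, the rule applied to feature $t$ at margin $-X_{t-1}$ takes exactly the step $\tau_t$. For these rates,*

$$\sigma_t=\beta\rho_j+O(u_j\rho_j),\qquad G_{t-1}(t)=\rho_j+O(u_j\rho_j),\qquad G_t(t)=(1-\eta)\rho_j+O(u_j\rho_j), \tag{7}$$

*and the step decreases the risk by at least $\tau_t\rho_j/4$.*

**Proof:** Let $\Gamma(x)\doteq\mathbf E[\omega(X_t+xm_t)m_t]$. For $|x|\le\rho_j$, (3) and (5) give $\Gamma'(x)=1+O(u_j)$. Lemma 4 estimates $\Gamma(0)=G_t(t)$, and so

$$\Gamma(x)=\sigma_t-\eta\rho_j/2+x+O(u_j\rho_j). \tag{8}$$

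The rule takes the step $\tau_t=\eta\rho_j$ iff $\Phi_t=0$, where

$$\Phi_t\doteq\begin{cases}\Gamma((\eta-1)\rho_j)&\text{for the exact rule,}\\ \Gamma(\eta\rho_j)-\rho_j&\text{for the gradient rule.}\end{cases}$$

In both cases, (8) gives $\Phi_t=\sigma_t-\beta\rho_j+O(u_j\rho_j)$. This is negative when $r_t=0$. When $r_t=1$, Lemma 2(b) gives

$$\Phi_t\ge\rho_j-F_j-O(u_j\rho_j)\ge\frac{K\rho_j}{j}\left(\frac1{18}-O(c)\right)>0 .$$

Now $\Phi_t$ depends only on the rates $r_s$ with $s\ge t$, because each $f_k$ with $k>j$ is determined by block $k$. It is continuous in $r_t$, because changing $r_t$ by $x$ changes $d_t$ with probability at most $|x|$. We can therefore choose the rates from last to first, solving $\Phi_t=0$ each time by the intermediate value theorem.

This gives the estimate on $\sigma_t$, and (8) becomes $\Gamma(x)=(1-\eta)\rho_j+x+O(u_j\rho_j)$. The other two estimates are the cases $x=\tau_t$ and $x=0$. The risk decreases by
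$$\int_0^{\tau_t}\Gamma(x)\,\mathrm dx=\tau_t\rho_j(\beta+O(u_j))\ge\tau_t\rho_j/4 . \qquad\square$$

### 4.5 The Choice of Features

From now on, the rates are those of Lemma 5. Let $v\doteq X_0/(2K^4)$. Since $\ell_k(0)=f_kK^4$, Lemma 3 gives $|v|\le1$. This variable will provide the starting classifier.

**Lemma 6.** *Let step $t+1$ lie in block $j\le Q$. Then $G_t(t+1)>|G_t(s)|$ for every other feature $s$, and $G_t(t+1)>|\mathbf E[\omega(X_t)v]|$.*

**Proof:** The edge of $s=t$ is given by (7). For any other $s\ne t+1$, lying in block $i$, Lemma 4 and (7) give the following values of $G_t(s)$, up to $O(u_j\rho_j)$:

- if $i\ge j$, the value is $\sigma_s$, hence $\beta\rho_i$;
- if $i=j-1$, it is $\delta_tp_{j-1}r_s-F_j$, which lies between $-F_j$ and $\sigma_s$;
- if $i\le j-2$, it is $-F_j$.

In all cases, Lemma 2(b) gives

$$|G_t(s)|\le\rho_j\left(1-\min\left\{\frac\eta2,\frac K{18j}\right\}+O(u_j)\right).$$

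On the other hand, $G_t(t+1)=\rho_j(1+O(u_j))$. Since $u_j=cK/j$, the first claim follows for $c$ small enough.

The variable $\bar X_0/K^4$ equals $-f_k$ on reservoir $k$ and $\lambda_kf_k$ on counterweight $k$. The first part of the proof of Lemma 4, with $-f_k$ in place of $\mu_k(s)$, gives
$$\mathbf E[\omega(X_t)\bar X_0]=K^4\big(F_j+O(u_j\rho_j)\big).$$
Since $X_0-\bar X_0$ has mean zero on each group, Lemma 3 gives

$$\mathbf E[\omega(X_t)(X_0-\bar X_0)]=\mathbf E\big[(\omega(X_t)-\omega(\bar X_t))(X_0-\bar X_0)\big]=O(\rho_j\rho_K).$$

Thus $|\mathbf E[\omega(X_t)v]|\le\rho_j(1/2+O(c))$, which proves the second claim. □

## 5 Applications on Linear Separators

### 5.1 Regular Surrogates

**Theorem 2.** *For every regular loss, every $\eta\in(0,1]$ and either rule, there is $c_0>0$ with the following property. For all $B\ge1/c_0$ and $0<\varepsilon\le c_0$, there are a sample with $\pm1$ features and a starting vector, with $\|\boldsymbol\alpha_0\|_1\le B$ and $L(\boldsymbol\alpha_0)\le2\psi(0)$, such that*

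$$L(\boldsymbol\alpha_t)>L(\boldsymbol 0)+\varepsilon\qquad\text{for all }t\le c_0B^2/\varepsilon^\nu .$$

*In each of these rounds, the best feature is unique.*

**Proof:** Take $K=\lfloor(B/2)^{1/4}\rfloor$. Let $j$ be the largest integer such that $c(K/j)^{4\beta}\ge2^8\varepsilon$, and take $Q=2j-1$. If $c_0$ is small enough, then $K\ge1/c$ and $j\ge2K$.

By Lemmas 5 and 6, the algorithm started at margin $-X_0$ follows the margins $-X_t$ until the end of block $Q$. Its initial risk is at most $\psi(0)+O(c)<2\psi(0)$, by (5). Since $\mathbf E X_t=0$, Jensen's inequality shows that its risk never goes below $\psi(0)=L(\boldsymbol 0)$.

Blocks $j,\dots,2j-1$ have total length at least $15j^4$. Also, $\rho_{2j}\ge2^{-8}c(K/j)^{4\beta}j^{-4}\ge\varepsilon j^{-4}$. By Lemma 5, the risk decreases by more than $3\varepsilon$ during these blocks. So it exceeds $L(\boldsymbol 0)+3\varepsilon$ at all times up to the start of block $j$.

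Blocks $\lceil j/2\rceil,\dots,j-1$ have total length $\Omega(j^4)$, and their steps have size $O(\rho_j)$. The maximality of $j$ gives $j^4\rho_j=O(\varepsilon)$ and $j^8=\Omega(K^8(c/\varepsilon)^{2/\beta})$. The number of rounds before block $j$ is therefore

$$\Omega\!\left(\frac{j^8}{j^4\rho_j}\right)=\Omega\!\left(\frac{c^{2/\beta}B^2}{\varepsilon^{\nu}}\right).$$

It remains to realize the starting margin by a linear separator. Take a large integer $N$, and round $v$ to the nearest $\tilde v\in\{-1,-1+2/N,\dots,1\}$. Add features $v_1,\dots,v_N$ by splitting each example: a uniformly random subset of $N(1+\tilde v)/2$ of them is set to $+1$, and the others to $-1$. Their average is $\tilde v$, and each has conditional mean $\tilde v$.

Let $\boldsymbol\alpha_0$ have coefficient $-2K^4/N$ on each new feature and zero elsewhere. Then $\|\boldsymbol\alpha_0\|_1\le B$, and its margin $-2K^4\tilde v$ tends uniformly to $-X_0$ as $N\to\infty$. As long as no new feature is picked, the weights depend only on the original example, so each new feature has the same edge as $\tilde v$.

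Both rules are continuous in the margins, and Lemma 6 consists of finitely many strict inequalities. For large $N$, the run thus picks the same features, and its risks are arbitrarily close to those above. □

The run is also continuous in the masses. They may therefore be taken rational, and then uniform by repeating examples.

For the logistic loss and Matsushita's loss with the gradient rule, Theorem 2 matches Theorem 1(ii) up to a constant factor.

### 5.2 AdaBoost

For the exponential loss, the starting point can be absorbed into the masses. Let $J_\eta(B,\varepsilon)$ be the least number of rounds after which AdaBoost with shrinkage $\eta$, started from $\boldsymbol 0$, is guaranteed to have risk at most $L(\boldsymbol\alpha_\star)+\varepsilon$. The guarantee is over all samples with uniform masses and $\pm1$ features, and all $\boldsymbol\alpha_\star$ with $\|\boldsymbol\alpha_\star\|_1\le B$.

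**Theorem 3.** *For every $\eta\in(0,1]$, there is $c_1>0$ such that, for all $B\ge1/c_1$ and $0<\varepsilon\le c_1$,*

$$\frac{c_1B^2}{\varepsilon^{\nu}}\le J_\eta(B,\varepsilon)\le\left\lceil\frac{4^\nu B^2}{\eta\,\varepsilon^{\nu}}\right\rceil,\qquad\nu=\frac{6-\eta}{2-\eta}.$$

*In particular, AdaBoost needs $\Theta(B^2/\varepsilon^5)$ rounds in the worst case.*

**Proof:** The upper bound is Theorem 1(i).

For the lower bound, take the sample of Theorem 2 for the exponential loss, the exact rule and accuracy $2\varepsilon$. Let $Z_0$ be the margin of its starting vector $\boldsymbol\alpha_0$. Multiply the mass of each example by $e^{-Z_0}/L(\boldsymbol\alpha_0)$. The new risk of a vector $\boldsymbol\alpha$ is $L(\boldsymbol\alpha_0+\boldsymbol\alpha)/L(\boldsymbol\alpha_0)$. So the run from $\boldsymbol 0$ on the new sample is a translate of the run from $\boldsymbol\alpha_0$ on the old one.

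Take $\boldsymbol\alpha_\star=-\boldsymbol\alpha_0$ as reference. Since $L(\boldsymbol\alpha_0)\le2$, the excess risk is larger than $\varepsilon$ for $c_0B^2/(2\varepsilon)^\nu$ rounds. There are no ties in these rounds, so the same holds after a small perturbation that makes the masses rational. □

The $O(B^2/\varepsilon)$ conjecture of [11] therefore fails even for constant $B$, and no fixed amount of shrinkage restores it. The sample in Theorem 3 depends on $\varepsilon$, as it must in view of the sample-dependent bounds of [11,18].

### 5.3 Greedy Coordinate Descent

The proof of Theorem 1(ii) uses only convexity and smoothness along coordinates. Let $f$ be convex and differentiable, with each partial derivative $\Lambda$-Lipschitz along its own coordinate. Let the starting point be at $\ell_1$ distance $B$ from a reference $\boldsymbol\alpha_\star$, with initial gap $\Delta$. Greedy coordinate descent with step $1/\Lambda$ then satisfies

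$$f(\boldsymbol\alpha_t)-f(\boldsymbol\alpha_\star)\le\left(\Lambda B^2\Delta^4/t\right)^{1/5}.$$

Theorem 2 shows that the order $(B^2/t)^{1/5}$ is attained by logistic regression, with $\Lambda=1/4$ and $\Delta\le\ln2$. The familiar $1/t$ bound, which involves the radius of a level set, thus has no dimension-free analogue in terms of the initial distance.
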